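# Anisotropic Scale Selection: Stable Recovery of Clusterable Normal Mixtures and the Limits of Pairwise Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when samples determine the local scale of a data point, defined as the covariance of the normal cluster that generated it. Call a normal mixture clusterable if its components have disjoint cells, each missing at most a small absolute fraction of its component. We prove that the $L^1$ distance between two clusterable mixtures is equivalent to the total $L^1$ distance between their optimally matched weighted components. The constants do not depend on the dimension $d$, the number $k$ of components, the weights, or the covariances. Consequently, $kd^2/\varepsilon^2$ samples are necessary and, up to logarithms, sufficient to recover a clusterable mixture to accuracy $\varepsilon$. For fixed $d$ we give a polynomial time algorithm in real arithmetic. Pairwise overlaps below $c/k$ imply clusterability, and the exponent of $k$ cannot be lowered uniformly in the dimension. For every $\theta<1$ there is a fixed dimension in which overlaps at most $k^{-\theta}$ can force $\exp(k^{c'})$ samples. Three dimensions suffice for $\theta<1/2$.

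## 1 Motivation for Anisotropic Scale Selection

The variable bandwidth mean shift needs a scale for each data point (see [4] for a review). Comaniciu, Ramesh and Meer [6] obtain one by treating the density around the point as normal. Feature spaces, however, contain many clusters, which may be elongated, crossing, or nested. It is then unclear whether the data determine a local covariance at all. We show that they do, at essentially the cost of density estimation, when the clusters could be told apart by someone who knew them. We also show that it is not enough for them to be distinguishable two at a time.

### 1.1 The Scale of a Single Normal

For a normal density with covariance $\sigma^2I$, the bandwidth normalized mean shift peaks at bandwidth $\sigma$ in the large sample limit [6, Theorem 1]. The authors anticipated an anisotropic version, and Comaniciu [5] supplied one for a single normal. Neither theorem accounts for other clusters or for the sample size.

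It is also observed in [6] that fitting normals directly would require a measure of fit that can be compared across scales. Section 2.2 gives an affine invariant measure of this kind, and our positive results rest on it.

### 1.2 Mixtures with Many Components

Finite normal mixtures are identifiable [17], but recovery can require exponentially many samples in $k$ when components nearly coincide [13].

For spherical components, Regev and Vijayaraghavan [15] showed that a separation of order $\sqrt{\log k}$ standard deviations is the boundary for polynomial sample size when the dimension may grow. Their hard instances have overlaps $k^{-o(1)}$. In a fixed dimension they showed that a large constant separation suffices for components of comparable size. Kwon and Caramanis [11] found the optimal sample size for well separated spherical components.

For general covariances, Diakonikolas, Kane and Stewart [8] obtained a polynomial sample size when the overlaps are below a sufficiently high power of $\varepsilon/k$. Dimension-free stability of the components was proved in [2] for separated mixtures and in [3, 12] for overlapping ones. In these works the required separation or the modulus of stability deteriorates with $k$. The density itself can be estimated from about $kd^2/\varepsilon^2$ samples without any separation [1].

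Theorem 1 below is, to our knowledge, the first stability bound for arbitrary covariances that is linear and independent of both $k$ and $d$. Theorem 2 derives the sample size from it. Theorem 3 gives stretched exponential lower bounds at overlaps approaching $1/k$, in fixed dimensions. Theorem 4 is the algorithmic result.

## 2 Stability of the Local Scale

### 2.1 Definitions

A *component* is a function $u=wg$, where $w>0$ and $g$ is a nondegenerate normal density on $R^d$. We write $|u|=w$ for its mass and $P_u$ for the law with density $g$. The symbol $\|\cdot\|$ denotes the $L^1$ norm.

A *model* is a finite family $\mathcal U=\{u_i\}$ of components. We put $f_{\mathcal U}=\sum_i u_i$ and $|\mathcal U|=\sum_i|u_i|$. A *mixture* is a model of mass one. Models are compared by the metric

$$\Delta(\mathcal U,\mathcal V)=\min_{\pi}\sum_i\|u_i-v_{\pi(i)}\|, \tag{1}$$

where both lists are padded with zero functions and $\pi$ is a permutation. Clearly $\|f_{\mathcal U}-f_{\mathcal V}\|\le\Delta(\mathcal U,\mathcal V)$.

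A model is *$\gamma$-clusterable* if there are disjoint Borel sets $A_i$, called cells, such that

$$P_{u_i}(A_i^c)\le\gamma\qquad\text{for all } i. \tag{2}$$

The cells are unknown and may have any shape. The means may coincide. Subfamilies inherit (2). The *leak* of a model with given cells is

$$\ell_{\mathcal U}=\sum_i u_i1_{A_i^c},\qquad\text{so that}\qquad \|\ell_{\mathcal U}\|\le\gamma|\mathcal U| . \tag{3}$$

The *overlap* of $wg$ and $w'g'$ is $\int\min(g,g')$. A model with $k$ components and pairwise overlaps at most $\gamma/k$ is $\gamma$-clusterable. To see this, assign each point to the largest $g_i$.

We write $x\lesssim y$ when $x\le Cy$ with an absolute constant $C$.

### 2.2 An Affine Invariant Measure of Fit

Let $s(u,v)$ be the $L^2(P_u)$ norm of the quadratic polynomial $\log(v/u)$, and let $s_0=10^{-5}$. We call $u$ and $v$ *close*, written $u\sim v$, if both $s(u,v)$ and $s(v,u)$ are at most $s_0/5$.

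By hypercontractivity [9, Chapter 5], a polynomial $q$ of degree at most two in a normal vector satisfies $\|q\|_p\le(p-1)\|q\|_2$ for $p\ge2$, in every dimension. The Hölder and Paley–Zygmund inequalities then give

$$\|q\|_1\ge\|q\|_2/9,\qquad P\big(|q|\ge\|q\|_2/2\big)\ge1/144 . \tag{4}$$

**Lemma 1** *If $s=s(u,u')\le s_0$, then $h=u'/u-1$ satisfies, under $P_u$,*

$$\|h\|_1\ge s/10,\qquad\|h\|_2\le2s,\qquad\|h\|_4\le4s . \tag{5}$$

*The hypothesis holds whenever $u\sim v\sim u'$ for some $v$. In that case, for every Borel set $E$,*

$$\int_E|u-u'|\le30\sqrt{P_u(E)}\,\|u-u'\|,\qquad P_{u'}(E)\le3\sqrt{P_u(E)},\qquad |u'|\le\tfrac32|u| . \tag{6}$$

**Proof** With $q=\log(u'/u)$,

$$\|h-q\|_4\le\sum_{m\ge2}\frac{(4ms)^m}{m!}\le\sum_{m\ge2}(4es)^m\le120s^2 .$$

Together with (4) and $\|q\|_4\le 3s$, this proves (5). For any quadratic $p$, the Cauchy–Schwarz inequality gives

$$E_{u'}p^2=\frac{E_u[p^2(1+h)]}{E_u(1+h)}\le 9\,\frac{1+2s}{1-2s}\,E_up^2\le16E_up^2 . \tag{7}$$

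If $u\sim v\sim u'$, then (7), applied to the pair $(v,u)$, yields $s(u,u')\le s(u,v)+4s(v,u')\le s_0$. Finally, (6) follows by Cauchy–Schwarz from

$$\|h\|_2\le30\|h\|_1,\qquad\|h\|_2\le1/2, \tag{8}$$

and (5) implies both inequalities with room to spare. ∎

Put $a=s_0/40$. For a component $v$ and a model $\mathcal U$, let $G(v,\mathcal U)$ be the set of points at which one index $i$ satisfies $|\log(u_i/v)|\le a$ and all other indices satisfy $u_j\le v/2$. We call $i$ the label of the point. Our measure of fit is $P_v(G(v,\mathcal U))$.

The label may vary from point to point. The next lemma shows that a normal density nevertheless cannot be tiled by pieces of other normals, however many are used. The random ellipse in its proof is the rotation device of Maurey and Pisier [14].

**Lemma 2** *There is an absolute $\beta>0$ such that $P_v(G(v,\mathcal U))\ge1-\beta$ implies $v\sim u_i$ for some $i$.*

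**Proof** After an affine change of variables, $P_v$ is standard normal. Write $G=G(v,\mathcal U)$ and $q_i=\log(u_i/v)$. Let $X,Y$ be independent with law $P_v$, and put

$$X_\vartheta=X\cos\vartheta+Y\sin\vartheta,\qquad p_i(\vartheta)=q_i(X_\vartheta),\qquad Z=\{\vartheta:X_\vartheta\notin G\}.$$

Give the circle total length one. Each $X_\vartheta$ has law $P_v$, so $E|Z|\le\beta$.

Each $p_i$ is a trigonometric polynomial of degree at most two. On any arc $I$, such a polynomial satisfies

$$\sup_I|p'|\lesssim|I|^{-1}\sup_I|p| . \tag{9}$$

Indeed, split $I$ into four equal arcs, center one of them at zero, and substitute $\tau=\tan(\vartheta/2)$. Then $(1+\tau^2)^2p$ is a polynomial of degree at most four in $\tau$, with $|\tau|<1$. Markov's inequality for polynomials gives (9).

Suppose that $\max|p_i|\ge2a$ for every $i$. The sets $\{|p_i|<2a\}$ consist of finitely many open arcs, which together cover $Z^c$. Each such arc $I$ has an endpoint where $|p_i|=2a$. By (9), we have $a<|p_i|<2a$ on a subarc of length $c_1|I|$, where $c_1\in(0,1)$ is absolute. This subarc lies in $Z$, because there $i$ cannot be the label and $u_i>v/2$.

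A minimal subfamily of these arcs with the same union covers no point three times. Summing over that subfamily,

$$1-|Z|\le\sum|I|\le2|Z|/c_1,$$

so $|Z|\ge c_1/3$. This event has probability at most $3\beta/c_1$.

Thus, with probability at least $1-3\beta/c_1-2\beta$, both $X$ and $Y$ lie in $G$ and some $i$ has $\max|p_i|<2a$. That index is then the label of both points. Let $\pi_i$ be the probability that $X$ lies in $G$ with label $i$. By independence,

$$\max_i\pi_i\ge\sum_i\pi_i^2\ge1-3\beta/c_1-2\beta>1-1/144$$

for small $\beta$. For the maximizing index, (4) gives $s(v,u_i)\le2a$, and (7) gives $s(u_i,v)\le8a=s_0/5$. ∎

**Lemma 3** *There is an absolute $b\in(0,1)$ with the following property. Let $\mathcal U$ be a model with any disjoint cells, $v$ a component, and $B$ a Borel set such that*

$$P_v(B^c)\le b,\qquad\int_B\big(|v-f_{\mathcal U}|+\ell_{\mathcal U}\big)\le2b|v| .$$

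*Then $v$ is close to a member of $\mathcal U$.*

**Proof** Let $e=|v-f_{\mathcal U}|+\ell_{\mathcal U}$. Then $|v-\sum_iu_i1_{A_i}|\le e$. A point with $e\le av/2$ therefore lies in some cell $A_i$ and satisfies $|u_i/v-1|\le a/2$. At that point $u_j\le e\le v/2$ for $j\ne i$, so the point belongs to $G(v,\mathcal U)$. Hence $P_v(G(v,\mathcal U)^c)\le b+4b/a$. Choose $b$ to make this at most $\beta/2$, and apply Lemma 2. ∎

Let $T(\mathcal U,\mathcal V)$ be the minimum in (1) when two nonzero components may be paired only if they are close. Lemma 3, with one component and $B=A_1=R^d$, shows that $\|u-v\|\ge b(|u|+|v|)$ unless $u\sim v$. Hence

$$\Delta\le T\le\Delta/b . \tag{10}$$

Given a matching that attains $T$, we number the matched pairs $(u_i,v_i)$, $i\in M$, and denote the unmatched subfamilies by $\mathcal U^\circ$ and $\mathcal V^\circ$. No member of $\mathcal U^\circ$ is close to a member of $\mathcal V^\circ$, since pairing them would lower the cost.

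### 2.3 The Stability Theorem

**Theorem 1** *There are absolute constants $\gamma_0>0$ and $C$ such that any two $\gamma_0$-clusterable models, in any dimension and with any numbers of components, satisfy*

$$\|f_{\mathcal U}-f_{\mathcal V}\|\le\Delta(\mathcal U,\mathcal V)\le C\,\|f_{\mathcal U}-f_{\mathcal V}\| .$$

**Proof** Let $A_i$ and $B_j$ be the cells of the two models, and write $\gamma=\gamma_0$. Take a matching that attains $T$ and put

$$D=\sum_{i\in M}\|u_i-v_i\|,\qquad W=|\mathcal U^\circ|+|\mathcal V^\circ|,\qquad R=f_{\mathcal U^\circ}-f_{\mathcal V^\circ}.$$

We first show that the unmatched components cannot cancel. For $v_j\in\mathcal V^\circ$ we have $|v_j-f_{\mathcal U^\circ}|\le|R|+\ell_{\mathcal V^\circ}$ on $B_j$. Since $v_j$ is close to no member of $\mathcal U^\circ$, Lemma 3 gives, for $\gamma\le b$,

$$2b|v_j|\le\int_{B_j}\big(|R|+\ell_{\mathcal U^\circ}+\ell_{\mathcal V^\circ}\big).$$

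Summing over the disjoint cells yields $2b|\mathcal V^\circ|\le\|R\|+\gamma W$. The same bound holds for $\mathcal U^\circ$, so

$$\|R\|\ge(b-\gamma)W . \tag{11}$$

Next, the sets $E_i=A_i\cap B_i$, $i\in M$, are disjoint. Applying (6) to $A_i^c$ and to $B_i^c$ gives

$$\int_{E_i^c}|u_i-v_i|\le60\sqrt\gamma\,\|u_i-v_i\| .$$

Their union $E$ avoids the cells of all unmatched components, so $\int_E|R|\le\gamma W$. Thus $f_{\mathcal U}-f_{\mathcal V}$ is within $60\sqrt\gamma D+\gamma W$ of

$$\sum_{i\in M}(u_i-v_i)1_{E_i}+R1_{E^c},$$

whose terms have disjoint supports. Using (11),

$$\|f_{\mathcal U}-f_{\mathcal V}\|\ge(1-120\sqrt\g\,)D+(b-3\gamma)W ,$$

where $\g$ stands for $\gamma$. For small $\gamma$ the right side is at least $\frac b2(D+W)\ge\frac b2\Delta(\mathcal U,\mathcal V)$. ∎

### 2.4 Sample Size and Pointwise Scales

We use the following result of Ashtiani et al. [1]. From $kd^2\varepsilon^{-2}$ samples of any density $f$, up to a factor polylogarithmic in $kd/(\varepsilon\delta)$, one can construct an estimate whose $L^1$ error is $\lesssim\eta+\varepsilon$ with probability $1-\delta$. Here $\eta$ is the distance from $f$ to the normal mixtures with at most $k$ components.

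**Theorem 2** *Let $0<\varepsilon<1/2$. There is an estimator $\hat{\mathcal U}$ using $kd^2\varepsilon^{-2}\,\mathrm{polylog}(kd/\varepsilon)$ samples of a density $f$ such that every $\gamma_0$-clusterable mixture $\mathcal U$ with at most $k$ components satisfies*

$$E\,\Delta(\hat{\mathcal U},\mathcal U)\le C\|f-f_{\mathcal U}\|+\varepsilon .$$

*For $\varepsilon$ below an absolute constant, any estimator with this property needs $\gtrsim kd^2/\varepsilon^2$ samples, even when $f=f_{\mathcal U}$.*

**Proof** Let $\tilde f$ be the estimate of [1] with $\delta=\varepsilon$. Among the $\gamma_0$-clusterable mixtures with at most $k$ components, choose $\hat{\mathcal U}$ minimizing $\|f_{\hat{\mathcal U}}-\tilde f\|$ to within $\varepsilon$. Then

$$\|f_{\hat{\mathcal U}}-f_{\mathcal U}\|\le2\|\tilde f-f_{\mathcal U}\|+\varepsilon .$$

Apply Theorem 1, use $\Delta\le2$ on the failure event, and rescale $\varepsilon$.

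For the lower bound, take $k$ components of weight $1/k$ with fixed, very distant means. Give them covariances $I+\alpha S_i/d$, where each $S_i$ is a symmetric matrix of signs and $\alpha$ is below a small absolute constant. These mixtures are clusterable and are indexed by $kd(d+1)/2$ signs.

If two versions of a component differ in $j$ signs, their distance $s$ is comparable to $\alpha\sqrt j/d\ge\alpha j/d^2$. By (5), the distance $\Delta$ between two of the mixtures is $\gtrsim\alpha/(kd^2)$ times their Hamming distance. By convexity, changing one sign produces a Kullback–Leibler divergence $\lesssim\alpha^2/(kd^2)$. Assouad's lemma [16, Chapter 2] gives a risk $\gtrsim\alpha$ when the sample size is at most a small multiple of $kd^2/\alpha^2$. Take $\alpha$ to be a large multiple of $\varepsilon$. ∎

The metric $\Delta$ controls the scale assigned to each point.

**Corollary 1** *Let $\mathcal U$ be a $\gamma$-clusterable mixture and let $\Delta(\mathcal U,\mathcal V)\le\varepsilon<1$. Let $\hat\Sigma(x)$ be the covariance of the component of $\mathcal V$ that is largest at $x$. If $X$ is drawn from $\mathcal U$ and $\Sigma$ is the covariance of the component that generated it, then for $0<\tau\le1$,*

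$$P\Big(\big\|\Sigma^{-1/2}\hat\Sigma(X)\Sigma^{-1/2}-I\big\|_F>\tau\Big)\le\gamma+C\varepsilon/\tau .$$

**Proof** Number the components according to an optimal matching in (1). The rule that maximizes $v_i(x)$ has classification error at most $\varepsilon$ above the Bayes error, and the Bayes error is at most $\gamma$.

For a matched pair with densities $g_i,g_i'$ we have $|u_i|\,\|g_i-g_i'\|\le2\|u_i-v_i\|$. Moreover,

$$\|g_i-g_i'\|\gtrsim\min\big(1,\|\Sigma_i^{-1/2}\Sigma_i'\Sigma_i^{-1/2}-I\|_F\big).$$

This is proved in [7] for equal means, and the general case follows by taking the difference of two independent draws. Markov's inequality completes the proof. ∎

## 3 The Limits of Pairwise Separation

### 3.1 Motivation

Theorem 2 applies whenever all overlaps are at most $\gamma_0/k$. The spherical theory suggests that in a fixed dimension a small constant overlap should be enough. For anisotropic clusters this is false, and the counterexample imitates the very density used to calibrate the rule of [6].

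### 3.2 A Spherical Normal Made of Thin Clusters

**Theorem 3** *Let $r\ge1$ be an integer, $d\ge2r+1$, and $0<\theta<r/(r+1)$. There is $c>0$ such that the following hold for all sufficiently large $k$.*

*(a) Some mixture of fewer than $k$ components, with pairwise overlaps at most $k^{-\theta}$, has a density within $L^1$ distance $\exp(-k^c)$ of the standard normal density $\varphi$ on $R^d$. Each of its covariances has $r+1$ eigenvalues at most $k^{-c}$.*

*(b) Consider the mixtures with at most $k$ components, pairwise overlaps at most $k^{-\theta}$, and weights at least $1/(2k)$. An estimator that achieves $\Delta\le1/5$ with probability $2/3$ on all of them needs at least $\exp(k^c)$ samples.*

We superpose periodic arrays of thin sheets, arranged so that the nonconstant Fourier modes cancel. The cancellation is akin to that of the ghost images of discrete tomography [10]. A number field provides sheets that meet in as few dimensions as possible.

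**Proof** Extra coordinates can be taken independent and standard normal, so assume $d=2r+1$. Put $p=r+1$. Constants in this proof depend on $r$. Let $Q$ be a large integer, $H=Q^{4r+3}$, and $N\ge1$.

*The sheets.* For $\alpha\in Z^p$, let $M_\alpha$ be the matrix of multiplication by $\sum_i\alpha_i2^{(i-1)/p}$ in the basis $1,2^{1/p},\dots,2^{r/p}$ of the field generated by $2^{1/p}$. It has integer entries, depends linearly on $\alpha$, and is invertible for $\alpha\ne0$. Write $M_\alpha=[A_\alpha\mid b_\alpha]$, where $b_\alpha$ is the last column.

For $x=(x',x'')\in R^r\times R^p$, put $L_\alpha x=x''-A_\alpha x'$. Let $\psi$ be the centered normal density on $R^p$ with covariance $I/Q$. Let $\alpha$ have independent Binomial$(H,1/2)$ coordinates, and define

$$\Psi(x)=E_\alpha\sum_{z\in Z^p}\psi(L_\alpha x-\zeta b_\alpha-z),\qquad\zeta=c_2Q^{-p},$$

with $c_2>0$ small.

*Cancellation.* Poisson summation gives

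$$\Psi(x)=\sum_{\xi\in Z^p}e^{-2\pi^2|\xi|^2/Q}\,e^{2\pi i\xi\cdot x''}\,E_\alpha e^{-2\pi i\lambda\cdot\alpha}, \tag{12}$$

where $\lambda=\lambda(\xi,x')$ is defined by $\lambda\cdot\alpha=\xi\cdot(A_\alpha x'+\zeta b_\alpha)$.

Fix $0<|\xi|\le Q$. The map $\alpha\mapsto M_\alpha^\top\xi$ is injective on $Z^p$. Its matrix is therefore a nonsingular integer matrix, with entries $O(Q)$. Let $m$ be its determinant and $\omega$ the last column of its adjugate. Then

$$A_\omega^\top\xi=0,\qquad b_\omega\cdot\xi=m,\qquad1\le|m|\le CQ^p,\qquad|\omega|\le CQ^r .$$

Hence $\lambda\cdot\omega=\zeta m$ for every $x'$. For small $c_2$ we have $\zeta\le|\zeta m|\le1/2$. Since $\omega$ is an integer vector,

$$\operatorname{dist}(\lambda,Z^p)\ge\zeta/|\omega|\ge cQ^{-(2r+1)} .$$

It follows that

$$\big|E_\alpha e^{-2\pi i\lambda\cdot\alpha}\big|=\prod_j|\cos\pi\lambda_j|^H\le e^{-H\operatorname{dist}(\lambda,Z^p)^2}\le e^{-cQ}.$$

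There are only polynomially many such $\xi$, and the terms of (12) with $|\xi|>Q$ sum to at most $e^{-cQ}$. Therefore

$$\sup_x|\Psi(x)-1|\le e^{-cQ}. \tag{13}$$

*The mixture.* The function $\varphi(x)\Psi(Nx)$ is a sum of components indexed by $(\alpha,z)$. With $\sigma=1/(N\sqrt Q)$, they are proportional to

$$\exp\Big(-\frac{|x|^2}2-\frac{|L_\alpha x-(\zeta b_\alpha+z)/N|^2}{2\sigma^2}\Big).$$

Their inverse covariances are $\Lambda_\alpha=I+L_\alpha^\top L_\alpha/\sigma^2$. Since $S_\alpha=L_\alpha L_\alpha^\top\ge I$, each covariance has $p$ eigenvalues at most $\sigma^2$.

Keep the terms with $|z|\le C_3NHQ$, where $C_3$ is large. For $|x|\le Q$, the argument of $\psi$ in an omitted term has norm at least $|z|/2$. The region $|x|>Q$ has total mass at most $e^{-cQ}$, by (13). The omitted mass is thus at most $e^{-cQ}$. After normalization we obtain a mixture $\{w_ig_i\}_{i\le K}$ with

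$$K\le N^pQ^{C_4},\qquad\Big\|\sum_iw_ig_i-\varphi\Big\|\le e^{-cQ}. \tag{14}$$

*Overlaps.* We use $\min(g,g')\le\sqrt{gg'}$. If $\alpha\ne\alpha'$, then $A_{\alpha-\alpha'}$ is injective. So $L_\alpha^\top L_\alpha+L_{\alpha'}^\top L_{\alpha'}$ is a positive definite integer matrix, and its determinant is at least one. Also $\det\Lambda_\alpha\le(CH/\sigma)^{2p}$. Whatever the means,

$$\int\sqrt{gg'}\le\frac{(\det\Lambda_\alpha\det\Lambda_{\alpha'})^{1/4}}{\det\big((\Lambda_\alpha+\Lambda_{\alpha'})/2\big)^{1/2}}\le CH^p\sigma^r\le Q^CN^{-r}.$$

If $\alpha=\alpha'$ and $z\ne z'$, the squared Mahalanobis distance between the means is

$$Q\,(z-z')^\top S_\alpha(\sigma^2I+S_\alpha)^{-1}(z-z')\ge Q/2,$$

so the overlap is at most $e^{-Q/16}$.

We also need the overlap with $\varphi$. If $g_i$ has mean $\mu_i$, the slab $|L_\alpha(x-\mu_i)|\le1/N$ has $g_i$-probability at least $1-e^{-cQ}$ and $\varphi$-probability at most $CN^{-p}$. Hence all overlaps within $\{\varphi,g_1,\dots,g_K\}$ are at most $Q^CN^{-r}+e^{-cQ}$.

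*Parameters.* Take $Q=\lceil k^\kappa\rceil$ and $N=(k/Q^{C_4+1})^{1/p}$. Then $K<k$. For small $\kappa>0$ the overlaps are at most $k^{-r/p+C\kappa}\le k^{-\theta}$. Part (a) follows from (14), with a sufficiently small exponent $c<\kappa$.

For (b), compare the mixtures

$$\mathcal U=\Big\{\frac\varphi2\Big\}\cup\Big\{\frac{g_i}{2K}\Big\}_{i\le K},\qquad\mathcal V=\Big\{\Big(\frac{w_i}2+\frac1{2K}\Big)g_i\Big\}_{i\le K}.$$

Both belong to the stated class. In any matching, the component $\varphi/2$ costs at least $1/2-k^{-\theta}>2/5$. An estimator as in (b) therefore distinguishes the two mixtures, so their $n$-sample laws have total variation distance at least $1/3$. That distance is at most $(n/4)\exp(-k^c)$, which proves (b). ∎

The theorem covers every $\theta<1/2$ in a three dimensional color space and every $\theta<2/3$ in the five dimensional joint domain of [6]. Letting $r$ grow covers every $\theta<1$.

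## 4 Scale Selection in Polynomial Time

The estimator of Theorem 2 searches over all mixtures. When both $d$ and $k$ grow, the statistical query lower bound of [8] is an obstacle to efficient recovery, even with tiny overlaps. In a fixed dimension, Lemma 3 leads to an algorithm. We count real arithmetic operations, exponentials, logarithms and random variates at unit cost, and we decrease the absolute constant $\gamma_0$ if necessary.

**Theorem 4** *Fix $d$. Given $k$, $\varepsilon\in(0,1/2)$, and samples from a $\gamma_0$-clusterable mixture $\mathcal U$ with at most $k$ components, a randomized algorithm returns a model $\mathcal V$ with $\Delta(\mathcal U,\mathcal V)\le\varepsilon$ with probability at least $0.9$. It uses $(k/\varepsilon)^{C(d)}$ samples and operations. No bounds on the means, covariances or weights are assumed.*

The algorithm first builds a finite set $\mathcal C$ of candidate components, a pilot density $\hat f$, and a finitely supported measure $\nu$. All integrals in the procedure, including masses, norms and the laws $P_u$, are taken with respect to $\nu$. Closeness keeps its original definition and can be computed from the parameters. Put $\gamma=3\gamma_0$ and $t=\gamma^{1/12}$.

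**Anisotropic Scale Selection Algorithm**

Start with $\mathcal V$ empty and repeat Steps 1–4 a logarithmic number of times. At the beginning of each step, set $F=\hat f-f_{\mathcal V}$.

1. *Separate.* Solve the linear program that minimizes $\sum_j|v_j|y_j$ over numbers $y_j\in[0,1]$ and functions $\chi_j$ subject to
$$0\le\chi_j\le1-y_j,\qquad\sum_j\chi_j\le1,\qquad\int\chi_j\,dP_{v_j}\ge(1-3\sqrt\gamma)(1-y_j).$$
Delete the components with $y_j>1/3$. Give the others the cells $B_j=\{\chi_j>1/2\}$.
2. *Prune.* Delete every $v_j$ with $\int_{B_j}|F|>b|v_j|$.
3. *Refit.* Simultaneously replace each $v_j$ by a candidate $v\sim v_j$ that minimizes $\|F+v_j-v\|$.
4. *Insert.* Set $S=\emptyset$ and scan $\mathcal C$ once. For the current candidate $v$, let $H_v=\{|F-v|\le tv\}\setminus S$. If $P_v(H_v)\ge1-2t$, add $v$ to $\mathcal V$ and add $H_v$ to $S$.

At the end, assign covariances to points as in Corollary 1.

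The Appendix constructs $\mathcal C$, $\hat f$ and $\nu$. It then shows that each round halves the error bound until the accuracy of the pilot is reached, which proves Theorem 4.

## 5 Discussion

For clusterable data, the local normal structure proposed in [6] determines the full covariance of each cluster. The sample size is, up to logarithms, that of density estimation, and an error in the model is amplified only by an absolute factor.

For clusters that are only pairwise well separated, Theorem 3 limits every scale selector. Samples that look like one spherical normal may come entirely from thin components.

Several questions remain open. The exponent one is shown to be optimal for statements covering all dimensions. For a given $d\ge3$ we only place the critical exponent between $r/(r+1)$ and $1$, where $r=\lfloor(d-1)/2\rfloor$. We prove no analogue of Theorem 3 in the plane. The constant $\gamma_0$ is small and the exponent $C(d)$ is large, so Theorem 4 is a complexity result. Whether a mean shift iteration can achieve the same guarantee is not settled here.

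## APPENDIX

### Candidates, Pilot Density and Integration

Let $\eta=c_d\varepsilon/k$, with $c_d>0$ small. "Polynomial" means bounded by $(k/\varepsilon)^{C(d)}$. The sample sizes and constants below are chosen to make the total failure probability at most $0.1$.

*Candidates.* Describing a normal by a few sample points is an idea of [1]. In a sample of polynomial size, every component of weight at least $\eta^3/k$ contributes $d+1$ points with high probability. In the standardized coordinates of that component, its first $d+1$ points are independent standard normal vectors. Their norms, and the norm of the inverse edge matrix of their simplex, are polynomially bounded except with probability $1/(100k)$.

In the affine frame of this simplex, the component therefore has polynomially bounded mean, covariance and inverse covariance. For every $(d+1)$-tuple of sample points, list the normals on a polynomially fine grid in this range. Attach to each all weights in $(0,1]$ that are multiples of $\eta^3/k$.

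The resulting set $\mathcal C$ has polynomial size $m_0$. It contains a $2\gamma_0$-clusterable model $\mathcal U^*$ with $\Delta(\mathcal U,\mathcal U^*)\lesssim\eta^3$.

*Pilot.* Let $g_v=v/|v|$, and let $\bar g$ be the average of $g_v$ over $\mathcal C$. For a probability vector $\lambda$, put

$$f_\lambda=(1-\eta^2)\sum_v\lambda_vg_v+\eta^2\bar g .$$

The function $\log(f_\lambda/\bar g)$ takes values in $[2\log\eta,\log m_0]$. It is concave in $\lambda$, with a polynomial Lipschitz constant. By Hoeffding's inequality on a net, a fresh sample of polynomial size estimates its expectation within $\eta^2$, uniformly in $\lambda$. Projected gradient ascent maximizes the sample mean within $\eta^2$ in polynomial time. Let $\hat f$ be the resulting density.

Let $f^*$ be the normalized density of $\mathcal U^*$. Replacing $f_{\mathcal U}$ by $f^*$ changes these expectations by $\lesssim\eta^3\log(m_0/\eta)\le\eta^2$. Some $f_\lambda$ dominates $(1-\eta^2)f^*$. Hence $\mathrm{KL}(f^*\|\hat f)\lesssim\eta^2$, and Pinsker's inequality gives $\|\hat f-f_{\mathcal U^*}\|\lesssim\eta$.

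*Integration.* Draw $Y_1,\dots,Y_m$ from $\bar g$, and let $\nu$ give $Y_i$ the mass $1/(m\bar g(Y_i))$. Since $g_v\le m_0\bar g$, the quantity $\int hg_v\,d\nu$ estimates $E_vh$ without bias and with variance at most $m_0E_vh^2/m$. For polynomial $m$, the following hold with high probability.

- By (5) and Chebyshev's inequality, all masses are preserved within one percent. So are $E_u|h|$ and $E_uh^2$ for $h=u'/u-1$, whenever $u\sim v\sim u'$ in $\mathcal C$. Thus (8), and with it (6), holds under $\nu$ for all sets $E$.
- By Hoeffding's inequality, the $m_02^{m_0}$ probabilities $P_v(G(v,\mathcal W))$, with $v\in\mathcal C$ and $\mathcal W\subset\mathcal C$, are preserved within $\beta/2$. The proof of Lemma 3 left this margin. So Lemma 3 for such $v,\mathcal W$, and inequality (10), hold under $\nu$.
- The model $\mathcal U^*$ is $\gamma$-clusterable under $\nu$. By Markov's inequality, $\|\hat f-f_{\mathcal U^*}\|\le\eta_1$ under $\nu$, where $\eta_1$ is an absolute multiple of $\eta$.

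### Convergence Proof for the Scale Selection Algorithm

We work under $\nu$ and write $\mathcal U$ for $\mathcal U^*$, with cells $A_i$. Suppose that a round starts with $T(\mathcal U,\mathcal V)\le\delta$, where $\delta\ge\eta_1/\gamma$. We show that it ends with $T(\mathcal U,\mathcal V)\le\delta/2$. Note that $t^3=\gamma^{1/4}$, and that deleting a component raises the cost of a matching by at most its mass.

*Step 1.* Take a matching that attains $T$. Set $y_j=0$ and $\chi_j=1_{A_j}$ for matched components, and $y_j=1$ and $\chi_j=0$ for the others. By (6) this is feasible, with value at most $\delta$. The deleted mass is therefore at most $3\delta$, and afterwards $T\le4\delta$.

The cells $B_j$ are disjoint. For a surviving component, the nonnegative function $1-y_j-\chi_j$ has mean at most $3\sqrt\gamma$ and is at least $1/6$ outside $B_j$. Thus $P_{v_j}(B_j^c)\le18\sqrt\gamma$.

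*Step 2.* Now $\|F\|\le5\delta$, so the deleted mass is at most $5\delta/b$. Take a matching that attains $T$ before the deletion, and put

$$e=|\hat f-f_{\mathcal U}|+\sum_{i\in M}|u_i-v_i|1_{B_i^c}+\ell_{\mathcal U^\circ}+\ell_{\mathcal V^\circ}.$$

By (6), $\|e\|\lesssim t^3\delta$. For an unmatched $v_j$,

$$|v_j-f_{\mathcal U^\circ}|+\ell_{\mathcal U^\circ}\le|F|+e\qquad\text{on }B_j .$$

Since $v_j$ is close to no member of $\mathcal U^\circ$, Lemma 3 shows that it survives only if $\int_{B_j}e>b|v_j|$. Restrict the matching to the survivors, and update $M$, $\mathcal U^\circ$ and $\mathcal V^\circ$. Then

$$|\mathcal V^\circ|\lesssim t^3\delta,\qquad|\mathcal U^\circ|+\sum_{i\in M}\|u_i-v_i\|\lesssim\delta . \tag{A.1}$$

*Step 3.* For $j\in M$, let $v_j'$ be the replacement of $v_j$, and put $r_j=F+v_j-u_j$. The candidate $u_j$ was eligible, so $\|r_j+u_j-v_j'\|\le\|r_j\|$. Splitting both norms over $A_j$ and its complement gives

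$$\int_{A_j}|u_j-v_j'|-\int_{A_j^c}|u_j-v_j'|\le2\int_{A_j}|r_j| .$$

Since $u_j\sim v_j\sim v_j'$, the left side is at least $\|u_j-v_j'\|/2$, by (6). Also,

$$\sum_{j\in M}\int_{A_j}|r_j|\le\eta_1+30\sqrt\gamma\sum_{i\in M}\|u_i-v_i\|+\gamma|\mathcal U^\circ|+|\mathcal V^\circ|\lesssim t^3\delta .$$

The masses of unmatched components grow by a factor of at most $3/2$. After this step, with $F$ recomputed,

$$\Delta(\mathcal U\setminus\mathcal U^\circ,\mathcal V)\lesssim t^3\delta,\qquad\|F-f_{\mathcal U^\circ}\|\lesssim t^3\delta . \tag{A.2}$$

*Step 4.* Let $\mathcal W$ be the inserted family. Redefine $e=|F-f_{\mathcal U^\circ}|+\ell_{\mathcal U^\circ}$, so that $\|e\|\lesssim t^3\delta$. The sets $H_v$, $v\in\mathcal W$, are disjoint, and $F\ge(1-t)v$ on $H_v$. Hence $|\mathcal W|\lesssim\|F\|\lesssim\delta$.

Call $v\in\mathcal W$ *sound* if $\int_{H_v}e\le t|v|$. The other inserted components have total mass $\lesssim t^2\delta$. A sound component satisfies

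$$\int_{H_v}\big(|v-f_{\mathcal U^\circ}|+\ell_{\mathcal U^\circ}\big)\le2t|v| .$$

By Lemma 3 it is close to some $u_i\in\mathcal U^\circ$, which we call its partner. The integrand dominates $|v-u_i|$ on $H_v\cap A_i$. By (6), this set carries at least half of $\|v-u_i\|$. Thus

$$\|v-u_i\|\le4t|v| . \tag{A.3}$$

Distinct inserted components satisfy $\|v-v'\|\ge(1-4t)(|v|+|v'|)$, because $H_v$ and $H_{v'}$ are disjoint. So their partners are distinct.

It remains to bound the mass of those $u_i\in\mathcal U^\circ$ that are not partners. Each was scanned as a candidate. Whether it was accepted or not, the final set $S$ satisfies

$$P_{u_i}\big(\{|F-u_i|\le tu_i\}\setminus S\big)<1-2t .$$

So a subset of $A_i$ of probability at least $2t-\gamma\ge t$ consists of points that lie in $S$ or satisfy $|F-u_i|>tu_i$. We have $|F-u_i|\le e$ on $A_i$ and $|F|\le2f_{\mathcal W}$ on $S$. Consequently

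$$t|u_i|\le\int_{A_i}\big(e/t+2f_{\mathcal W}\big).$$

Sum this over the components that are not partners. By (6), a sound component puts at most a fraction $3\sqrt\gamma$ of its mass outside its partner's cell. The sum of the right sides is therefore $\lesssim t^2\delta$, and the mass in question is $\lesssim t\delta$.

Combining this with (A.2), (A.3) and (10), the round ends with $T\lesssim t\delta$. For a sufficiently small absolute $\gamma_0$, this is at most $\delta/2$.

Initially $T\le2$. After $\lceil\log_2(1/\eta)\rceil$ rounds we have $T\lesssim\eta/\gamma$. Masses and distances between close candidates agree within one percent under $\nu$ and under Lebesgue measure. The output is therefore within $\varepsilon$ of the original mixture when $c_d$ is small.

After Step 1 the components are distinct candidates, so $\mathcal V$ never has more than $2m_0$ members. Every step takes polynomial time. This proves Theorem 4. ∎
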